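# The Exact Regret of Model-Free Cooperative Filtering with Many Delayed Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additional sensors never hurt a Kalman filter, but a model-free filter must first learn what each of them measures. We determine this cost for a non-explosive linear system observed by a local sensor and by $M$ delayed external sensors, arranged in arrays with isotropic noise. As $M\to\infty$, the best model-free filter behaves like a Kalman filter whose information matrices solve an explicit fixed-point equation. This gives the minimax regret over $N$ steps with its leading constant. The regret is of order $M\log(1+N/M)$ for stable invertible dynamics, but only $O(\sqrt M)$ when all modes lie on the unit circle, where we also find its leading term. One algorithm attains both limits with $M^{1+o(1)}$ amortized operations per step and no knowledge of the model. We also characterize exactly when delayed cooperation helps. For stable systems it then overtakes the model-based local filter after $M^{1/2+o(1)}$ steps, and this exponent is optimal.

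## 1 Introduction

Monitoring systems for traffic, power grids and temperature fields collect many noisy streams, which arrive with different delays. When a linear Gaussian model is known, the Kalman filter fuses them optimally. When it is unknown, every stream brings new parameters as well as new information.

Qian and Zheng [1] showed that online least squares has regret $O(\log^3N)$ against the optimal predictor with a delayed external source. They also gave a condition under which it eventually beats the local Kalman filter. Their constants depend polynomially on the number $M$ of external measurements. Their Gram matrix has order $M\log N$ rows, so its persistent excitation cannot begin before that many samples have arrived. The cost of cooperation in a large network was therefore left open.

We consider the system
$$x_k=Ax_{k-1}+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$, together with $D$ external arrays
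$$z_{g,k}=H_gx_k+\sigma_gu_{g,k}\in\mathbb R^{M_g},\qquad g=1,\dots,D.\tag{2}$$
Array $g$ has delay $d_g$, and $M=\sum_gM_g$ is large. A prediction of $y_k$ may use $y_j$ for $j<k$ and $z_{g,j}$ for $j<k-d_g$. We ask: *how much of the information in $M$ unknown sensors can be exploited after $k$ steps, and can an efficient model-free filter exploit that much?*

### 1.1 Our contributions

- **Exact minimax regret.** A fixed-point equation in $n\times n$ matrices gives the minimax regret to first order. The result covers all $\rho(A)\le1$ and all horizons with $\log N=M^{o(1)}$ (Theorem 1).
- **A square-root law under marginal stability.** If all eigenvalues of $A$ have modulus one, the regret drops to $O(\sqrt M)$. We determine it up to $o(\sqrt M)$ (Theorem 2).
- **An optimal model-free algorithm.** We project each array on a Krylov space generated by the data and by time shifts, and then run online least squares. This matches lower bounds that hold even for predictors that know everything except the $H_g$.
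- **The break-even horizon.** We give a necessary and sufficient condition for improvement over the local Kalman filter. For stable systems, improvement begins at $N=M^{1/2+o(1)}$, when there are still far fewer samples than sensors (Theorem 3).

### 1.2 Related works

- **Model-free online prediction.** Polylogarithmic regret against the Kalman filter is established in [1–4], and against Luenberger predictors under adversarial noise in [5]. These bounds are at least linear in the output dimension, and their constants are not sharp.
- **High-dimensional observations.** The closest result is that of Zhang, Talebi and Li [6]. For a stable system with inputs and isotropic noise, they identify the model from $\tilde O(M/\epsilon^2)$ samples after a burn-in of order $M^2$. They prove a lower bound matching up to logarithms and constants. They also project the data before learning, using principal components. In factor analysis, weak factors are studied in [7], the faster estimation of loadings on unit-root factors in [8], and smoother-based estimation in [9]. These works do not determine the optimal online regret.
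- **Low-rank estimation.** Our fixed-point equation has the form of the replica-symmetric equations of Bayesian matrix estimation [10–12]; see [13] for time-series regression. Those results concern batch estimation under a known prior. We need causal, minimax statements for unknown and possibly nonstationary dynamics, and we prove them directly.

We borrow the Krylov view of partial least squares [14], Gaussian conditioning [15], the cavity method with weak side channels [16], the van Trees argument [17], and the use of hints in regression [5].

### 1.3 Notations

Bold letters denote $D$-tuples of symmetric matrices, ordered componentwise by $\preceq$, and $\bar K=\sum_gK_g$. The matrices $X=X_t$, $Y$, $Z_g$ and $U_g$ have rows $x_j^\top$, $y_j^\top$, $z_{g,j}^\top$ and $u_{g,j}^\top$ for $1\le j\le t$. We write $\mathsf P_{\mathcal V}$ for the orthogonal projection on $\mathcal V$. All signals and noises are zero at times $j\le0$.

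Limits are taken as $M\to\infty$. The constants $c>0$ and those in $O(\cdot)$ may depend on fixed parameters. They never depend on $M$, $N$, $t$, $H$, or a quantity displayed inside the $O(\cdot)$.

## 2 Preliminaries

### 2.1 System model and minimax regret

The noises $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and $u_{g,k}\sim\mathcal N(0,I)$ are independent. Only the sizes $M_g$ and the matrices $H=(H_g)$ vary with $M$. The information matrix of array $g$ is $J_g^H=H_g^\top H_g/\sigma_g^2$.

**Assumption 1.** The pair $(A,C)$ is observable, $\rho(A)\le1$, and $Q,R\succ0$.

**Assumption 2.** We have $M_g/M\to\mu_g>0$, and for fixed matrices $J_g\succ0$,
$$H\in\mathcal H_M:=\{H:\ \|J_g^H-J_g\|\le M^{-1/3}\text{ for all }g\}.$$

Thus each array carries a bounded amount of information per step, spread arbitrarily over its sensors. Unlike [1], we require observability, full-rank arrays and isotropic noise within each array. Remark 2 shows that some restriction on the noise is necessary.

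Let $\hat y_k$ be the conditional mean of $y_k$ given the available data, under the true model. The regret of a predictor $\tilde y$ is
$$\mathcal R_N=\sum_{k\le N}\big(|y_k-\tilde y_k|^2-|y_k-\hat y_k|^2\big).$$
Its expectation equals $\sum_k\mathbb E|\tilde y_k-\hat y_k|^2$. The minimax regret is
$$\mathcal R^\star_N=\inf_{\tilde y}\ \sup_{H\in\mathcal H_M}\mathbb E\,\mathcal R_N,$$
where the predictor may depend on all parameters except $H$.

### 2.2 The model-based predictor

Let $\mathcal I$ be an interval of more than $n$ times. Suppose that at each $j\in\mathcal I$ we see $y_j$ and $\zeta_j=C_jx_j+(\text{standard noise})$. Put $\Lambda_j=C_j^\top C_j$, and define the block tridiagonal matrix $T$ by
$$\xi^\top T\xi=\sum_{j-1,j\in\mathcal I}|Q^{-1/2}(\xi_j-A\xi_{j-1})|^2+\sum_{j\in\mathcal I}\xi_j^\top(C^\top R^{-1}C+\Lambda_j)\xi_j.\tag{3}$$
The generalized least-squares (GLS) estimate of the states is $T^{-1}b$, where $b_j=C^\top R^{-1}y_j+C_j^\top\zeta_j$. Its error is linear in the noises at times in $\mathcal I$ and has covariance $T^{-1}$.

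We use two variants. If the state just outside one end of $\mathcal I$ is known, we *pin* that end by adding the corresponding transition term, with the outside state set to zero. When the left end is pinned, $T^{-1}$ is the posterior covariance. To predict $y_k$ with $k=\max\mathcal I$, we omit the measurement terms at time $k$.

**Lemma 1.** *There is $c_0>0$ with the following property. For all variants, and all symmetric $\Lambda_j\succeq-c_0I$ in a fixed bounded set, we have $T\succeq c_0I$ and $\|(T^{-1})_{jj'}\|=O(\varrho^{|j-j'|})$ for some $\varrho<1$. If two such matrices agree within distance $p$ of $j$, the $j$th block rows of their inverses differ by $O(\varrho^p)$.*

The proof is in Appendix A. The lemma gives two limits as the window grows.

First, when $\Lambda_j\equiv K$, the central block of $T^{-1}$ tends to the smoothing error
$$P(K)=\frac1{2\pi}\int_{-\pi}^{\pi}\big[(I-Ae^{-\mathrm i\omega})^*Q^{-1}(I-Ae^{-\mathrm i\omega})+C^\top R^{-1}C+K\big]^{-1}d\omega.$$

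Second, when $\Lambda_j=\sum_{g:\,j<k-d_g}K_g$, the prediction loss tends to
$$\mathcal L(\mathbf K)=\operatorname{tr}(CP_kC^\top+R).$$
Here $P_{j+1}=A(P_j^{-1}+C^\top R^{-1}C+\Lambda_j)^{-1}A^\top+Q$ is run from the infinite past. For $D=1$, this is the loss of the delayed predictor in [1]. In particular, $\mathbb E|y_k-\hat y_k|^2=\mathcal L(\mathbf J^H)+O(\varrho^k)$.

Matrix inversion is convex and decreasing, hence so are $P$ and $\mathcal L$. By Lemma 1 the finite-window derivatives converge locally uniformly. Both functions are therefore $C^1$ near the positive semidefinite cone, and
$$B_g(\mathbf K):=-\nabla_{K_g}\mathcal L=\sum_{j<k-d_g}\Gamma_j^\top\Gamma_j,\qquad\Gamma_j=C(T^{-1})_{kj}=CA_{k-1}\cdots A_jP_j.\tag{4}$$
The matrices $A_j=A(I+P_j(C^\top R^{-1}C+\Lambda_j))^{-1}$ are the closed-loop matrices of the filter. If $A$ is invertible, then $B_g(\mathbf K)\ne0$.

## 3 The Learning Equation

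Choose coordinates in which $A=\operatorname{diag}(A_\circ,A_\bullet)$, where the eigenvalues of $A_\circ$ have modulus one and $\rho(A_\bullet)<1$. Let $\Pi$ select the stable coordinates, and let $\Sigma^\bullet$ be their stationary covariance. Write $\Sigma_k=\mathbb Ex_kx_k^\top$ and
$$S(K)=\Sigma^\bullet-\Pi P(K)\Pi^\top,\qquad W(K)=\Pi^\top S(K)^{-1}\Pi.$$
If there are no stable modes, set $W=0$. The *learning equation* at time $\beta M$ is
$$K_g=F_{\beta,g}(\mathbf K):=J_g\Big(J_g+\frac{\mu_g}{\beta}\,W(\bar K)\Big)^{-1}J_g,\qquad g=1,\dots,D.\tag{5}$$

The matrix $K_g$ is the usable part of $J_g$. It is limited by the accuracy with which $H_g$ can be estimated. That accuracy depends on the covariance $S(\bar K)$ of the smoothed past states, which in turn depends on the usable information.

**Proposition 1.** *Fix $\beta_0>0$ and let $\beta\ge\beta_0$.*

1. *Uniformly in $K\succeq0$, we have $\Sigma_k-P(K)\succeq cI$ for large $k$, and $(\Sigma_k-P(K))^{-1}\to W(K)$.*
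2. *The map $F_\beta$ is increasing and has a unique positive semidefinite fixed point $\mathbf K(\beta)$, which is continuous and increasing in $\beta$. The iterates satisfy $F_\beta^i(0)\succeq(1-(1-c)^i)\mathbf K(\beta)$. If $0\preceq\mathbf K\preceq F_\beta(\mathbf K)$, then $\mathbf K\preceq\mathbf K(\beta)$.*
3. *The function $f(\beta):=\mathcal L(\mathbf K(\beta))-\mathcal L(\mathbf J)$ satisfies*
$$\lim_{\beta\to\infty}\beta f(\beta)=c_\infty:=\sum_g\mu_g\operatorname{tr}\big(B_g(\mathbf J)W(\bar J)\big).$$

The proof is in Appendix A.

**Example 1.** Let $n=m=D=1$, $C=Q=R=1$ and $A=a$ with $|a|<1$. Then (5) reads
$$\frac1K=\frac1J+\frac1{\beta J^2S(K)},\qquad S(K)=\frac1{1-a^2}-\frac1{\sqrt{(2+a^2+K)^2-4a^2}}.$$
Not knowing $H$ acts as additional measurement noise of variance $1/(\beta J^2S(K))$.

## 4 Model-Free Cooperative Filtering with Many Sensors

### 4.1 Model-free algorithm design

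For a subspace $\mathcal U\subseteq\mathbb R^t$, let $\mathrm{Sh}_\ell\,\mathcal U$ be spanned by the zero-padded shifts of its vectors by at most $\ell$ positions in either direction, together with the first $\ell$ and last $\ell$ coordinate vectors. Starting from $\mathcal U_0=\operatorname{col}Y$ and $\mathcal W_{g,0}=\{0\}$, define
$$\mathcal V_i=\mathrm{Sh}_\ell\,\mathcal U_i,\qquad\mathcal W_{g,i+1}=Z_g^\top\mathcal V_i,\qquad\mathcal U_{i+1}=\mathcal V_i+\sum_gZ_g\mathcal W_{g,i+1}.\tag{6}$$
These spaces increase with $i$ and with $\ell$. The space $\mathcal V_i$ contains the output of every time-invariant smoother of lag $\ell$ applied to the current streams. It therefore contains the output of the correct smoother, which never has to be identified.

> **Algorithm 1 (Krylov cooperative filter).** Set $r=\lceil\log\log M\rceil$. The first epoch starts at $\tau=1$. An epoch starting at $\tau$ covers $\tau\le k<\lceil(1+1/r)\tau\rceil$.
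>
> *Compression.* Set $p=\lceil\log^2(M+\tau)\rceil+\max_gd_g$ and $t=\tau-p-1$. Run (6) with $\ell=r$ on the first $t$ samples. Let $O_g$ be an orthonormal basis of $\mathcal W_{g,r}$, empty if $t<1$.
>
> *Prediction.* At each time $k$ of the epoch:
>
> 1. Let $\psi_j=(y_{j-1},\dots,y_{j-p})$. Compute the hint $\bar y_k=\hat G\psi_k$, where $\hat G$ minimizes $\sum_{j=k-p}^{k-1}|y_j-G\psi_j|^2+\|G\|_F^2$.
> 2. Let $\phi_k$ collect $\bar y_k$, $\psi_k$, and all $O_g^\top z_{g,j}$ with $k-p\le j<k-d_g$.
> 3. Output $\tilde y_k=\bar y_k+\big(\sum_{j=\tau}^{k-1}(y_j-\bar y_j)\phi_j^\top\big)\big(I+\sum_{j=\tau}^k\phi_j\phi_j^\top\big)^{-1}\phi_k$.

The algorithm does not use $n$, the system matrices, the noise levels or the horizon. Its spaces have dimension at most $(O(r))^{r+1}=M^{o(1)}$. When $\log N=M^{o(1)}$, it performs $NM^{1+o(1)}$ arithmetic operations in total.

### 4.2 Exact regret against the optimal cooperative predictor

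From now on, Assumptions 1 and 2 hold and $\log N\le M^{o(1)}$.

**Theorem 1.** *The minimax regret is*
$$\mathcal R^\star_N=M\int_0^{N/M}f(\beta)\,d\beta+o\big(M\log(2+N/M)\big).$$
*The worst-case expected regret of Algorithm 1 over $\mathcal H_M$ satisfies the same formula. In particular, if $N/M\to\infty$, both equal $(c_\infty+o(1))M\log(N/M)$.*

If $A$ is stable and invertible, then $W\succ0$ and $B_g\neq0$, so $f>0$ and $c_\infty>0$. Modes on the unit circle lie in the kernel of $W$, because their observation coefficients are learned in $o(M)$ steps. When all modes are of this kind, $f$ vanishes and the next theorem gives the correct scale. Define
$$K^X_{g,t}=J_g-\big(J_g^{-1}+X_t^\top X_t/M_g\big)^{-1},\qquad f_t=\mathbb E\,\mathcal L(\mathbf K^X_t)-\mathcal L(\mathbf J).$$

**Theorem 2.** *Suppose that all eigenvalues of $A$ have modulus one. Then*
$$\mathcal R^\star_N=\sum_{t\le N}f_t+o(\sqrt M)=O(\sqrt M),$$
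*and the worst-case expected regret of Algorithm 1 satisfies the same formula. If $A$ is diagonalizable and $N\ge\sqrt M$, then $\mathcal R_N^\star=\Theta(\sqrt M)$.*

### 4.3 Proofs of Theorems 1 and 2

In all proofs we take $\sigma_g=1$. Rescaling $Z_g$ leaves (6) unchanged and affects only the constants in Lemma 2. The following four lemmas are proved in Appendices B–D.

The first reduces the loss to the information retained by the compression. Let $\hat K_{g,k}=H_g^\top O_gO_g^\top H_g$, where $O_g$ is the basis in use at time $k$.

**Lemma 2.** *Algorithm 1 satisfies $\sum_{k\le N}\mathbb E|y_k-\tilde y_k|^2\le\sum_{k\le N}\mathbb E\mathcal L(\hat{\mathbf K}_k)+M^{o(1)}$.*

The second describes one round of (6). Put $K_g^{(i)}=H_g^\top\mathsf P_{\mathcal W_{g,i}}H_g$ and $E_i=X^\top\mathsf P_{\mathcal V_i}X$.

**Lemma 3.** *Fix $\ell\ge n$, $i_0$ and $\epsilon>0$. There is a random variable $\kappa$, with $\mathbb P(\kappa>1+\delta)=O(e^{-c\delta^2M})$ for $\delta\in(0,1]$, such that for all $i\le i_0$,*
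$$J_g^H-K_g^{(i+1)}\preceq\kappa\big((J_g^H)^{-1}+E_i/M_g\big)^{-1}.\tag{7}$$
*Moreover, with probability $1-O(1/t)$, for all $i\le i_0$,*
$$E_i\succeq X^\top X-tP(\bar K^{(i)})-t\big(\epsilon+O(\varrho^\ell)\big)I.\tag{8}$$

**Lemma 4.** *(a) For fixed $\ell$ and $\epsilon>0$, we have $X^\top X\succeq t(\Sigma_\ell-\epsilon I)$ with probability $1-O(1/t)$.*

*(b) If all eigenvalues of $A$ have modulus one, then $\Sigma_t\succeq ctI$, and $\mathbb E\|(X^\top X)^{-1}\|=O(t^{-2})$ for large $t$.*

For the lower bounds, let $\pi$ be the prior under which all rows are independent and those of $H_g$ have law $\mathcal N(0,J_g/M_g)$. Then $\pi(\mathcal H_M)\to1$. Let $\pi'$ be $\pi$ conditioned on $\mathcal H_M$. For an arbitrary predictor, put $\varepsilon_k=\mathbb E_{\pi'}|\tilde y_k-\hat y_k|^2$.

**Lemma 5.** *(a) If $k/M\to\beta\in(0,\infty)$, then $\liminf\varepsilon_k\ge f(\beta)$.*

*(b) If $k/M\to\infty$, then $\liminf\,(k/M)\varepsilon_k\ge c_\infty$.*

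*(c) For fixed $\alpha$ and $\ell>n+\max_gd_g$, we have $\varepsilon_{t+\ell}\ge f_t-O(\varrho^\ell)-o(1)$ for all but $o(\sqrt M)$ of the times $t\le\alpha\sqrt M$.*

We also use a comparison that follows from monotonicity of $\mathcal L$ and continuity of its gradient. If $0\preceq\mathbf K^*\preceq\mathbf J$, $0\preceq\mathbf K\preceq\mathbf J^H$ and $\mathbf J^H-\mathbf K\preceq\mathbf J-\mathbf K^*+\delta I$ with $\delta$ small, then
$$\mathcal L(\mathbf K)-\mathcal L(\mathbf J^H)\le\mathcal L(\mathbf K^*)-\mathcal L(\mathbf J)+O(\delta)+o(1)\|\mathbf J-\mathbf K^*\|.\tag{9}$$
Finally, the training length $t(k)$ in use at time $k$ satisfies $t(k)/k\to1$, uniformly for $k\ge M^{1/4}$.

**Proof of Theorem 1.**

*Step 1: the Krylov spaces solve the learning equation.* Fix $\beta_0,\epsilon>0$, and let $\beta=t/M\ge\beta_0$. Put $\Psi_\beta(J,V)=J(J+V/\beta)^{-1}V$. For $V\succ0$ this equals $\beta(J^{-1}+\beta V^{-1})^{-1}$, so it increases with $V$. It is Lipschitz on compact subsets of $\{J\succ0,V\succeq0\}$, uniformly in $\beta\ge\beta_0$. Also,
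$$\beta\big(J_g-F_{\beta,g}(\mathbf K)\big)=\Psi_\beta\big(J_g,\mu_gW(\bar K)\big).$$

Fix $i_0$, then $\eta>0$, and then take $\ell$ large and the tolerances in Lemmas 3 and 4 small. By (8), Lemma 4(a) and Proposition 1(1), we have $tE_i^{-1}\preceq W(\bar K^{(i)})+\eta I$ for all $i\le i_0$. This and $\kappa\le1+\eta$ hold with probability $1-O(1/t)-O(e^{-cM})$. For large $M$, (7) then gives
$$\beta\big(J_g^H-K_g^{(i+1)}\big)\preceq\Psi_\beta\big(J_g,\mu_gW(\bar K^{(i)})\big)+O(\eta)I.\tag{10}$$
In particular, $\mathbf K^{(i+1)}\succeq F_\beta(\mathbf K^{(i)})-O(\eta)I$. Since $F_\beta$ is increasing and Lipschitz, Proposition 1(2) yields
$$\mathbf K^{(i_0)}\succeq\mathbf K(\beta)-\big(O((1-c)^{i_0})+O_{i_0}(\eta)\big)I.$$
Insert this in (10) with $i=i_0$. Choosing $i_0$ large and then $\eta$ small gives
$$\mathbf J^H-\mathbf K^{(i_0+1)}\preceq\mathbf J-\mathbf K(\beta)+(\epsilon/\beta)I.$$
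Once $r>\max(\ell,i_0)$, the algorithm's spaces contain those just analyzed. The bound therefore holds for the algorithm too.

*Step 2: upper bound.* The function $\beta f(\beta)$ is continuous and has a limit at infinity. Hence Step 1 and (9) give, for $k\ge2\beta_0M$ and large $M$,
$$\mathbb E\mathcal L(\hat{\mathbf K}_k)-\mathcal L(\mathbf J^H)\le f(k/M)+O(\epsilon M/k)+O(1/k)+O(e^{-cM}).$$
The earlier steps contribute $O(\beta_0M)$. Since $f$ is bounded and monotone, $\sum_{k\le N}f(k/M)=M\int_0^{N/M}f+O(1)$. Sum over $k$ and apply Lemma 2. Then let $\epsilon\to0$, followed by $\beta_0\to0$.

*Step 3: lower bound.* By Lemma 5(a,b) and passage to subsequences, $\varepsilon_k\ge f(k/M)-o(M/k)$ uniformly in $k\ge\beta_0M$. The worst-case regret is at least $\sum_k\varepsilon_k$. Sum and let $\beta_0\to0$. ∎

**Proof of Theorem 2.** The sequence $f_t$ is nonincreasing. By Lemma 4(b),
$$f_t=O\big(\mathbb E\|\mathbf J-\mathbf K_t^X\|\big)=O\big(\min(1,M/t^2)\big).\tag{11}$$
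Thus $\sum_tf_t=O(\sqrt M)$, and the terms with $t>\alpha\sqrt M$ contribute $O(\sqrt M/\alpha)$. Summing Lemma 5(c), and letting $\ell\to\infty$ and then $\alpha\to\infty$, proves the lower bound.

For the upper bound, fix $\epsilon>0$. By (8), Lemma 4(b) and Markov's inequality, $E_0\succeq(1-\epsilon)X^\top X$ with probability $1-O(1/t)$. If also $\kappa\le1+\epsilon$, then (7) gives
$$\mathbf J^H-\mathbf K^{(1)}\preceq(1+O(\epsilon))(\mathbf J-\mathbf K_t^X).$$
By Lemma 2, (9) and (11), the regret is at most $\sum_{k\le N}f_{\lceil(1-\epsilon)k\rceil}+O(\epsilon\sqrt M)+o(\sqrt M)$. By monotonicity, this sum is at most $(1-\epsilon)^{-1}\sum_{t\le N}f_t$. Let $\epsilon\to0$.

If $A$ is diagonalizable, then $\mathbb EX_t^\top X_t=O(t^2)$. Since $K_{g,t}^X\preceq J_gX^\top XJ_g/M_g$, we get $f_t\ge\mathcal L(0)-\mathcal L(\mathbf J)-O(t^2/M)$. As $A$ is invertible, $B_g(0)\ne0$, so $\mathcal L(0)>\mathcal L(\mathbf J)$. Summing over $t\le c\sqrt M$ completes the proof. ∎

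## 5 Performance Improvement over the Local Optimal Predictor

Let $\check y_k=\mathbb E[y_k\mid y_1,\dots,y_{k-1}]$ be the local Kalman predictor, and let $L$ be its steady-state gain. Put $d=\min_gd_g$ and
$$\tilde{\mathcal R}_N=\sum_{k\le N}\big(|y_k-\tilde y_k|^2-|y_k-\check y_k|^2\big).$$
In [1], a condition on symplectic matrices ensures that this quantity is eventually negative. In our setting both the condition and the required horizon can be determined.

**Theorem 3.**

1. *If $C(A-LC)^{d+1}=0$, then every predictor has $\mathbb E\tilde{\mathcal R}_N\ge-O(1)$.*
2. *Suppose that $C(A-LC)^{d+1}\ne0$, as holds whenever $A$ is invertible. Fix $\epsilon\in(0,1/2)$ and let $N\ge M^{1/2+\epsilon}$. For large $M$, Algorithm 1 satisfies*
$$\sup_{H\in\mathcal H_M}\mathbb E\tilde{\mathcal R}_N\le-cN\min(1,N/M).$$
3. *If $\rho(A)<1$, then every predictor has $\sup_{H\in\mathcal H_M}\mathbb E\tilde{\mathcal R}_N\ge-O(N^2/M)-o(1)$. In particular, only a vanishing gain can be guaranteed when $N=o(\sqrt M)$.*

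**Proof.** *Part 1.* At $\mathbf K=0$, (4) gives $\Gamma_j=C(A-LC)^{k-j}P_j$ with $P_j\succeq Q$. Thus $\nabla\mathcal L(0)=0$ exactly when $C(A-LC)^{d+1}=0$. In that case the convex nonincreasing function $\mathcal L$ is constant on the cone. The expected losses of $\hat y_k$ and $\check y_k$ then differ by $O(\varrho^k)$.

*Part 2.* Let $t\ge N/4$. By (8), Lemma 4(a) and Proposition 1(1), with probability $1-o(1)$ we have $E_0\succeq ctI$. With the same probability bound, $\kappa\le1+M^{-1/2+\epsilon/2}$. Then (7) gives
$$K_g^{(1)}\succeq\big(c\min(1,t/M)-O(M^{-1/2+\epsilon/2})\big)I\succeq\tfrac c2\min(1,t/M)I.$$
Since $\sum_g\operatorname{tr}B_g(0)>0$, each $k\ge N/2$ has $\mathbb E\mathcal L(\hat{\mathbf K}_k)\le\mathcal L(0)-c\min(1,N/M)$. The other steps have $\mathcal L(\hat{\mathbf K}_k)\le\mathcal L(0)$. The total gain is at least $cM^{2\epsilon}$, which absorbs the overhead in Lemma 2.

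*Part 3.* Take $t=N$ and write $Z=(Z_g)$. Under $\pi$ and given $X$, the columns of the $Z_g$ are independent, with laws $\mathcal N(0,I+XJ_gX^\top/M_g)$. Comparing them with $\mathcal N(0,I)$ through (13) below bounds the mutual information:
$$\mathsf I_\pi(X;Z)=O(\mathbb E\|X\|_F^4/M)=O(N^2/M).$$
The indicator of $\mathcal H_M$ has entropy $o(1)$, so $\mathsf I_{\pi'}(X;Z)=O(N^2/M)+o(1)$.

A law at Kullback–Leibler divergence $h$ from $\mathcal N(\mu,V)$ has its mean within squared distance $2\|V\|h$ of $\mu$. Hence the Bayes gain at step $k$ is $O(\mathsf I_{\pi'}(y_k;Z\mid y_1,\dots,y_{k-1}))$. These informations sum to $\mathsf I_{\pi'}(Y;Z)\le\mathsf I_{\pi'}(X;Z)$. ∎

**Remark 1 (late sensors calibrate early ones).** Equation (5) does not involve the delays. Let $A$ be stable and invertible, and add an array with a large fixed delay $d'$, keeping the other ratios $\mu_g/\beta$ unchanged. The model-based loss falls by only $O(\varrho^{d'})$. The old solution, padded with zero, satisfies $\mathbf K\preceq F_\beta(\mathbf K)$ for the new equation. By Proposition 1(2), $\bar K$ increases strictly. Hence $W(\bar K)$ decreases strictly, and every old $K_g$ increases strictly. The optimal model-free loss $\mathcal L(\mathbf K(\beta))$ therefore falls by an amount bounded below independently of $d'$.

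**Remark 2 (some noise structure is necessary).** Let $D=1$, and allow any unknown noise covariance $R^{\mathrm e}$ with $H^\top(R^{\mathrm e})^{-1}H=J$. Then no gain can be guaranteed for $N\le M-n$. To see this, take $H=OJ^{1/2}$ with $O$ a uniformly random orthonormal frame, and $R^{\mathrm e}=OO^\top+\lambda^2(I-OO^\top)$. Given $(X,Y)$, the law of $Z$ is invariant under right rotations, so it is determined by that of $ZZ^\top/\lambda^2$. This is a standard Wishart matrix with $M-n$ degrees of freedom plus an independent term of order $\lambda^{-2}$. The Wishart law has a density. As $\lambda\to\infty$, the matrix $Z/\lambda$ thus becomes independent of $(X,Y)$ in total variation, and Lemma 7 below applies.

## 6 Conclusion

We determined the first-order minimax regret of cooperative filtering with many delayed sensors and attained it with a model-free algorithm of nearly linear cost. The sensors are learned on the time scale $M$ for stable systems, and within $O(\sqrt M)$ steps when all modes lie on the unit circle. The results are asymptotic in $M$ and concern expected regret with fixed state dimension and delays. Sensor-dependent noise levels, rank-deficient arrays and finite-size numerical performance remain to be studied.

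## Appendix A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** First take $\Lambda_j=0$. By observability, $|\xi_j|^2$ is at most a constant times the terms of (3) within distance $n$ of $j$. For the last $n$ states, propagate this bound forward using the transition terms. Summing over $j$ gives $T\succeq2c_0I$. Hence $T\succeq c_0I$ for all admissible $\Lambda_j$.

As $T$ is also bounded, $T^{-1}=c\sum_{i\ge0}(I-cT)^i$ with $\|I-cT\|\le\varrho<1$. The $j$th block row of $(I-cT)^i$ is supported within distance $i$ of $j$ and depends only on that part of $T$. Both claims follow. This is the classical argument of [18]. ∎

**Proof of Proposition 1.** *Part 1.* The covariance of $\mathbb E[x_k\mid y_1,\dots,y_{2k}]$ is $\Sigma_k-P(0)+O(\varrho^k)$. By observability, $y_k,\dots,y_{k+n-1}$ determine $x_k$ plus an independent noise of fixed covariance $V$. So this covariance is at least $\Sigma_k(\Sigma_k+V)^{-1}\Sigma_k$, which is at least $cI$ because $\Sigma_k\succeq Q$. Since $P(K)\preceq P(0)$, the first claim follows.

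The smallest eigenvalue of the unit-circle block of $\Sigma_k$ diverges, by Lemma 4(b) applied to $A_\circ$. The off-diagonal block is bounded, and the stable block tends to $\Sigma^\bullet$. Block inversion gives the second claim. It also gives
$$J_g-F_{\beta,g}(\mathbf K)=\lim_{k}\Big(J_g^{-1}+\frac\beta{\mu_g}\big(\Sigma_k-P(\bar K)\big)\Big)^{-1}=\Pi^\top\Big(\Pi J_g^{-1}\Pi^\top+\frac\beta{\mu_g}S(\bar K)\Big)^{-1}\Pi.\tag{12}$$

*Part 2.* By (12), $F_\beta$ is increasing and concave. Also $c\mathbf J\preceq F_\beta\preceq\mathbf J$. The iterates from $0$ therefore increase to a fixed point $\mathbf K(\beta)$.

Suppose that $0\preceq\mathbf K\preceq F_\beta(\mathbf K)$ and $F_\beta^i(0)\succeq\theta\mathbf K$ with $\theta\in[0,1]$. Then
$$F_\beta^{i+1}(0)\succeq\theta F_\beta(\mathbf K)+(1-\theta)F_\beta(0)\succeq\big(\theta+c(1-\theta)\big)\mathbf K.$$
By induction, $F_\beta^i(0)\succeq(1-(1-c)^i)\mathbf K$. This proves the rate and the inequality $\mathbf K\preceq\mathbf K(\beta)$. Every fixed point dominates the iterates, so the fixed point is unique. Continuity follows from uniqueness and compactness, and monotonicity from that of $F_\beta$ in $\beta$.

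*Part 3.* By (5), $\beta(J_g-K_g(\beta))\to\mu_gW(\bar J)$. Now use (4). ∎

## Appendix B. Excitation of the Gram Matrix

**Proof of Lemma 4(a).** Write $X=X_-(A^\ell)^\top+\Xi$, where the rows of $X_-$ and $\Xi$ are $x_{j-\ell}^\top$ and $(\sum_{i<\ell}A^iw_{j-i})^\top$. Put $V=I+X_-^\top X_-$. Completing the square gives, for unit vectors $e$,
$$|Xe|^2\ge|\Xi e|^2-\|A^\ell\|^2-\|V^{-1/2}X_-^\top\Xi\|^2.$$
We use [19, Theorem 1]. For predictable vectors $a_j$ and conditionally standard Gaussian scalars $\nu_j$, it states that with probability $1-\delta$,
$$\Big|\Big(I+\sum a_ja_j^\top\Big)^{-1/2}\sum a_j\nu_j\Big|^2\le\log\det\Big(I+\sum a_ja_j^\top\Big)+2\log\frac1\delta.$$
Apply it with $a_j=x_{j-\ell}$ to each coordinate of $Q^{-1/2}w_{j-i}$, for $i<\ell$. The states have polynomially growing variance, so $\|V^{-1/2}X_-^\top\Xi\|^2=O(\log t)$ with probability $1-O(1/t)$. The rows of $\Xi$ are $\ell$-dependent. By Chebyshev's inequality, $\|\Xi^\top\Xi/t-\Sigma_\ell\|\le\epsilon/2$ with probability $1-O(1/t)$. ∎

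**Proof of Lemma 4(b).** We first show that $\Sigma_k\succeq ckI$ and $\Sigma_{qk}\preceq O_q(1)\Sigma_k$ for fixed $q$. Up to constants, we may change basis over $\mathbb C$ and replace $Q$ by $I$. It then suffices to treat one block $\lambda e^{\mathsf N}$, where $|\lambda|=1$ and $\mathsf N$ is the nilpotent shift $e_i\mapsto e_{i+1}$. With $\mathsf D=\operatorname{diag}(1,k,k^2,\dots)$,
$$\frac1k\mathsf D^{-1}\Sigma_{qk}\mathsf D^{-1}=\frac1k\sum_{j<qk}e^{j\mathsf N/k}\mathsf D^{-2}e^{j\mathsf N^\top/k}\longrightarrow\int_0^qe^{s\mathsf N}e_1e_1^\top e^{s\mathsf N^\top}ds\succ0.$$
Both claims follow, since $\mathsf D\succeq I$.

Now let $q=5n^2+1$ and $k=\lfloor t/q\rfloor$. For $1\le a\le k$, put $\xi_i=\Sigma_k^{-1/2}x_{a+ik}$ for $1\le i<q$. These Gaussian vectors have bounded covariance, and each has conditional covariance $I$ given its predecessors.

Arrange them in $5n$ consecutive square matrices, and let $\mathsf m$ be the largest absolute determinant. Each absolute determinant is a product of $n$ successive distances to proper subspaces. Each distance is at most $\delta$ with conditional probability at most $\delta$. Hence $\mathbb P(\mathsf m\le\delta^n)\le(n\delta)^{5n}$, and $\mathbb E\mathsf m^{-4}=O(1)$.

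We have $\lambda_{\min}(\sum\xi_i\xi_i^\top)\ge\mathsf m^2/(\sum|\xi_i|^2)^{n-1}$. By Cauchy–Schwarz, $\lambda_a=\lambda_{\min}(\sum_ix_{a+ik}x_{a+ik}^\top)$ satisfies $\mathbb E\lambda_a^{-1}=O(1/k)$. Finally,
$$\|(X^\top X)^{-1}\|\le\Big(\sum_a\lambda_a\Big)^{-1}\le k^{-2}\sum_a\lambda_a^{-1}.\qquad∎$$

## Appendix C. Analysis of Algorithm 1

### C.1 Proof of Lemma 2

*The hint.* As in [2], the Cayley–Hamilton theorem gives $y_j=\sum_{i=1}^na_iy_{j-i}+\delta_j$, where the $\delta_j$ are centered Gaussians of bounded variance. Thus $y_j=G_0\psi_j+\delta_j$ with $\|G_0\|_F=O(1)$, and
$$\psi_k=\sum_ia_i\psi_{k-i}+(\delta_{k-1},\dots,\delta_{k-p}).$$
Put $V=I+\sum_{j=k-p}^{k-1}\psi_j\psi_j^\top$ and $s^2=\sum_{j=k-p}^k|\delta_j|^2$. The last display gives $|V^{-1/2}\psi_k|\le\sum|a_i|+s$. Comparing the ridge objective at $G_0$ and $\hat G$ gives $\|(G_0-\hat G)V^{1/2}\|_F^2\le\|G_0\|_F^2+s^2$. Therefore $|y_k-\bar y_k|=O(1+s^2)$, and $\mathbb E\max_{k\le N}|y_k-\bar y_k|^4=M^{o(1)}$.

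*The regression.* Step 3 of the algorithm is the Vovk–Azoury–Warmuth forecaster for the targets $y_k-\bar y_k$. By [20, Theorem 11.8], applied to each coordinate, its loss in an epoch exceeds that of any fixed linear map $G$ by at most
$$\|G\|_F^2+m\max_k|y_k-\bar y_k|^2\,\dim(\phi_k)\log\Big(1+\sum_k|\phi_k|^2\Big).$$
Choose $G$ so that $\bar y_k+G\phi_k$ is the GLS prediction on the window $[k-p,k]$ from the compressed data. By Lemma 1, $\|G\|_F=O(1)$.

The window starts after time $t$, so its noises are independent of the bases $O_g$. Given the training data, the comparator's expected loss is therefore at most $\mathcal L(\hat{\mathbf K}_k)+O(\varrho^p)$. The errors $O(\varrho^p)$ sum to $O(1)$. The displayed overhead has expectation $M^{o(1)}$, and there are $M^{o(1)}$ epochs. ∎

### C.2 Proof of Lemma 3

*Step 1: a Gaussian representation.* Let the constant $q$ bound the total dimension of the spaces involved. We claim that, on an enlarged probability space, there are standard Gaussian matrices $G_g\in\mathbb R^{M_g\times q}$ and $G_g'\in\mathbb R^{t\times q}$, independent of each other and of $(X,Y)$, and random linear isometries $\iota,\iota_g$ into $\mathbb R^q$, such that for $i\le i_0$,
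$$H_gX^\top a+G_g\iota a\in\mathcal W_{g,i+1}\ \ (a\in\mathcal V_i),\qquad XH_g^\top b+G_g'\iota_gb\in\mathcal U_i\ \ (b\in\mathcal W_{g,i}).$$

Condition on $(X,Y)$, and recall that $Z_g=XH_g^\top+U_g$. Run (6) by extending orthonormal bases one vector at a time. Reveal $U_g^\top a$ for each new basis vector $a$ of $\mathcal V_i$. Then reveal $U_gb$ for each new basis vector $b$ of $\mathcal W_{g,i+1}$. Each query depends only on earlier answers. By induction, the restriction of $U_g$ to the orthogonal complements of the queried vectors, on both sides, remains conditionally standard Gaussian.

For a new $a$ at stage $i$, write $\mathsf P=\mathsf P_{\mathcal W_{g,i}}$ and set $\gamma=(I-\mathsf P)U_g^\top a+\mathsf P\tilde\gamma$, where $\tilde\gamma$ is a fresh standard Gaussian vector. Then $\gamma$ is standard Gaussian given the history, and $U_g^\top a-\gamma\in\mathcal W_{g,i}$. Since $Z_g^\top a\in\mathcal W_{g,i+1}$, we get $H_gX^\top a+\gamma\in\mathcal W_{g,i+1}$.

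In the same way, a new $b$ yields a conditionally standard Gaussian $\gamma'$ with $U_gb-\gamma'\in\mathcal V_i$. Hence $XH_g^\top b+\gamma'\in\mathcal U_{i+1}$.

Use these vectors as the columns of $G_g$ and $G_g'$. Give each stage a deterministic number of columns, and fill unused ones with fresh Gaussians. Let the isometries map each basis vector to the coordinate vector of its column. The claim follows by linearity.

*Step 2: proof of (7).* Let $\kappa=\max_g\|[H_g(J_g^H)^{-1/2},\,G_g/\sqrt{M_g}]\|^2$. The Gram matrix of these $n+q$ columns concentrates entrywise around $I$, which gives the tail bound. For $e\in\mathbb R^n$, Step 1 gives
$$\operatorname{dist}(H_ge,\mathcal W_{g,i+1})^2\le\min_{a\in\mathcal V_i}|H_g(e-X^\top a)-G_g\iota a|^2\le\kappa\min_{a\in\mathcal V_i}\Big(|(J_g^H)^{1/2}(e-X^\top a)|^2+M_g|a|^2\Big).$$
The left side is $e^\top(J_g^H-K_g^{(i+1)})e$. The last minimum is $e^\top((J_g^H)^{-1}+E_i/M_g)^{-1}e$.

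*Step 3: proof of (8).* Put $C_g=\iota_g\mathsf P_{\mathcal W_{g,i}}H_g$, so that $C_g^\top C_g=K_g^{(i)}\preceq J_g^H$. By Step 1, the columns of $XK_g^{(i)}+G_g'C_g$ lie in $\mathcal U_i$. The $j$th row of this matrix, written as a column, is $C_g^\top(C_gx_j+\gamma'_{g,j})$, where $\gamma'_{g,j}$ is the $j$th row of $G_g'$. This is exactly the statistic that GLS uses for a sensor with matrix $C_g$.

For $\ell<j\le t-\ell$, let the $j$th row of $\tilde X$ be the resulting GLS estimate of $x_j$ on $[j-\ell,j+\ell]$. Let its other rows equal those of $X$. The columns of $\tilde X$ lie in $\mathcal V_i$, so
$$X^\top X-E_i\preceq(X-\tilde X)^\top(X-\tilde X).$$
The interior errors have the form $\Theta\nu_j$, where $\nu_j$ collects the noises $w,v,\gamma'$ in the window. The matrix $\Theta$ is a bounded function of $(C_g)$ and does not depend on $j$. For every value of $(C_g)$,
$$\Theta\operatorname{Cov}(\nu_j)\Theta^\top=(T^{-1})_{jj}=P(\bar K^{(i)})+O(\varrho^\ell).$$
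The sequence $\nu_j$ is stationary, $2\ell$-dependent and of fixed dimension. Its sample covariance is within any fixed tolerance of its mean with probability $1-O(1/t)$. This event does not involve $(C_g)$, so the dependence of $C_g$ on the data is harmless. This proves (8). ∎

## Appendix D. Lower Bounds

### D.1 Auxiliary results

For Gaussians with equal means and covariances $V,V'\succeq I$, the formula for the symmetrized divergence gives
$$\mathrm{KL}\le\tfrac12\|V-V'\|_F^2.\tag{13}$$

**Lemma 6.** *Let $\eta$ be a random vector of any dimension with $\mathbb E|\eta|^4=O(1)$. Let $\mathcal F$ be generated by a $\sigma$-field $\mathcal F_0$ and by $M^{1/4}\eta+\omega$, where $\omega$ is standard Gaussian and independent of $(\mathcal F_0,\eta)$. Put $\hat\eta=\mathbb E[\eta\mid\mathcal F]$. Let $\theta$ be independent of $\eta$ given $\mathcal F$, and let $\Theta$ be a matrix determined by $(\mathcal F,\theta)$, with norm bounded in probability. For an independent standard Gaussian $u$, the laws of $(\mathcal F,\theta,\Theta\eta+u)$ and $(\mathcal F,\theta,\Theta\hat\eta+u)$ are at total variation distance $o(1)$.*

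**Proof.** Let $V=\operatorname{Cov}(\eta\mid\mathcal F)$. The Jacobian of $\hat\eta$ with respect to $\omega$ is $M^{1/4}V$. Gaussian integration by parts gives
$$\mathbb E\big[(\eta^\top\omega)|\eta-\hat\eta|^2\big]=-2M^{1/4}\,\mathbb E\big[(\eta-\hat\eta)^\top V\eta\big]=-2M^{1/4}\,\mathbb E\|V\|_F^2.$$
The left side is $O(1)$ by Cauchy–Schwarz, so $\mathbb E\|V\|_F^2\to0$.

Condition on $(\mathcal F,\theta)$, and put $\xi=\Theta(\eta-\hat\eta)$ and $\xi'=\xi1_{|\xi|\le s}$. With independent copies $\xi_1',\xi_2'$, the $\chi^2$-divergence of $\xi'+u$ from $u$ is
$$\mathbb Ee^{\xi_1'^\top\xi_2'}-1\le e^{s^2}\,\mathbb E|\xi_1'^\top\xi_2'|\le e^{s^2}\|\Theta\|^2\|V\|_F.$$
This tends to zero in probability. Also $\mathbb P(|\xi|>s)\le\|\Theta\|^2\operatorname{tr}V/s^2$. Let $M\to\infty$ and then $s\to\infty$. ∎

**Lemma 7.** *Suppose that in a surrogate experiment a scalar target is conditionally Gaussian, given the data and possibly further variables, with uniformly bounded variance $\varsigma^2$. If the true joint law of data and target is within total variation $o(1)$ of the surrogate law, then every estimator has mean-square error at least $\mathbb E\varsigma^2-o(1)$.*

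**Proof.** Truncate the squared loss at a level $s$. The truncated risks in the two experiments differ by $o(1)$. In the surrogate, the conditional mean minimizes the truncated risk. That minimum tends to $\mathbb E\varsigma^2$ uniformly as $s\to\infty$. ∎

We apply Lemma 7 to vector targets one direction at a time. It also lets us pass between $\pi$ and $\pi'$.

### D.2 Proof of Lemma 5(a)

If there are no stable modes, then $f=0$ and there is nothing to prove. Otherwise, pass to a subsequence realizing the lower limit. Fix $\ell>n+1+\max_gd_g$, put $t=k-\ell$, and work under $\pi$. Superscripts $\circ$ and $\bullet$ select the unit-circle and stable coordinates. Let $\mathcal G$ be generated by:

- all observations with time index at most $t$, and the matrices $H_g^\circ$;
- the grid of states $x_t,x_{t-\ell},x_{t-2\ell},\dots$;
- the matrices $M^{1/4}H_g^\bullet$ and $M^{-1/4}X$, each observed in independent standard Gaussian noise.

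Write $\hat H_g$ and $\hat X$ for the conditional means given $\mathcal G$. Along a further subsequence,
$$\mathbb E\hat H_g^\top\hat H_g\to K_g\preceq J_g,\qquad t^{-1}\mathbb E\hat X^{\bullet\top}\hat X^\bullet\to S_*.$$
Conditioning on a smaller $\sigma$-field can only decrease these expected Gram matrices.

*Step 1: remove one sensor.* Let $h$ be a row of $H_g$. Let $\mathcal F$ be generated like $\mathcal G$, but without that sensor's readings $Xh+u$. Given $\mathcal F$, the vector $\theta=\sqrt{M_g}\,h^\bullet$ is independent of $X$. It is Gaussian with precision $\Pi J_g^{-1}\Pi^\top+(\sqrt M/M_g)I$.

Let $\bar X$ be the conditional mean of $X$ given the grid, and put $\eta=(X-\bar X)/\sqrt M$. The rows of $X-\bar X$ are Gaussian with covariance at most $\Sigma_\ell$, so $\mathbb E\|\eta\|_F^4=O(1)$. Apply Lemma 6 with $\Theta\eta=\eta\sqrt Mh$. It replaces the readings by $\mathbb E[X\mid\mathcal F]h+u$.

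In this surrogate, $\theta$ is conditionally Gaussian. Its precision increases by $\mathbb E[X^\bullet\mid\mathcal F]^\top\mathbb E[X^\bullet\mid\mathcal F]/M_g$. Apply Lemma 7 and Jensen's inequality for the matrix inverse. Since the rows of $H_g$ are exchangeable, we obtain
$$J_g-K_g\succeq\Pi^\top\big(\Pi J_g^{-1}\Pi^\top+\beta S_*/\mu_g\big)^{-1}\Pi.\tag{14}$$

*Step 2: remove one time block.* Let $\mathcal I$ consist of the $\ell-1$ times between two consecutive grid points. Let $\mathcal F$ be generated like $\mathcal G$, but without the external readings at those times. Given $\mathcal F$, the vector $\theta=(x_j)_{j\in\mathcal I}$ is independent of $H$. It is Gaussian with precision (3), where both ends are pinned and $\Lambda_j=M^{-1/2}I$.

Apply Lemma 6 with $\eta=(H_g^\bullet)$. The norm of $\Theta$ is bounded in probability because $\eta$ multiplies only stable coordinates. In the surrogate, each $H_g$ is replaced by $\mathbb E[H_g\mid\mathcal F]$ within the block.

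By Lemma 7 and Jensen's inequality, the error covariance of $\theta$ given $\mathcal G$ is at least $T^{-1}-o(1)$, where now $\Lambda_j=\bar K$. This holds uniformly over blocks. Average over time using Lemma 1, and note that $t^{-1}\mathbb EX^{\bullet\top}X^\bullet\to\Sigma^\bullet$. We get
$$S_*\preceq S(\bar K)+O(1/\ell)I.$$
Together with (14) and (12), this gives $\mathbf K\preceq F_\beta(\mathbf K)+O(1/\ell)I$. By Proposition 1(2), every limit point of $\mathbf K$ as $\ell\to\infty$ is at most $\mathbf K(\beta)$.

*Step 3: predict.* Give the predictor $\mathcal G$ in addition to its own data. Because $x_t$ is known, $\theta=(x_j,y_j)_{t<j\le k}$ is independent of $H$ given $\mathcal G$. As in Step 2, Lemma 6 replaces $H_g$ by $\hat H_g$ in the available readings after time $t$.

Apply Lemma 7, then Jensen's inequality on this finite window, and then Lemma 1. This gives
$$\mathbb E_{\pi'}|y_k-\tilde y_k|^2\ge\mathcal L(\mathbf K)-O(\varrho^\ell)-o(1).$$
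The model-based loss under $\pi'$ is $\mathcal L(\mathbf J)+o(1)$. Subtract it and let $\ell\to\infty$. ∎

### D.3 Proof of Lemma 5(b)

Let $T$ be the prediction matrix on $[1,k]$, pinned on the left, for the true model. It depends on $H$ only through $\mathbf J^H$. In this proof $Z_g$ and $U_g$ contain only the available rows, and $\hat X_g$ contains the same rows of the model-based estimate $T^{-1}b$.

Fix one output coordinate, and write $\hat y$ and $\tilde y$ for its two predictions. Let $\Gamma^g$ stack the corresponding rows of $\Gamma_j$ for $j<k-d_g$. Let $q(H)$ be the likelihood of the data. Up to terms that depend only on $\mathbf J^H$ and the data,
$$\hat y=\sum_g\operatorname{tr}(H_g^\top Z_g^\top\Gamma^g),\qquad\log q(H)=\tfrac12b^\top T^{-1}b.$$

Write $W=W(\bar J)$, $H_g^+=(J_g^H)^{-1}H_g^\top$ and $\mathsf P_g=H_gH_g^+$. For fixed data, consider the vector field
$$\dot H_g=(I-\mathsf P_g)Z_g^\top\Gamma^gW,$$
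and let $\partial$ denote differentiation along it. Its flow preserves $\mathbf J^H$. It therefore preserves $\Gamma^g$, the prior density and the compact set $\mathcal H_M$. Integration by parts in $H$ gives
$$\mathbb E\,\partial\hat y=-\mathbb E\big[(\hat y-\tilde y)\,\mathsf s\big],\qquad\mathsf s=\operatorname{div}\dot H+\partial\log q.\tag{15}$$

Put $\Omega_g=U_g(I-\mathsf P_g)U_g^\top$ and $\Theta_g=\hat X_gW\Gamma^{g\top}$. Direct differentiation yields
$$\partial\hat y=\sum_g\operatorname{tr}(W\Gamma^{g\top}\Omega_g\Gamma^g),\qquad\partial\log q=\sum_g\operatorname{tr}(\Omega_g\Theta_g),$$
$$\operatorname{div}\dot H=-\sum_g(M_g-n)\operatorname{tr}(H_g^+Z_g^\top\Gamma^gW).$$
Given $H$, the $\Omega_g$ are independent standard Wishart matrices with $M_g-n$ degrees of freedom, and they are independent of the $\Theta_g$. Let $\chi=\lim\sum_g\mu_g\operatorname{tr}(W\Gamma^{g\top}\Gamma^g)$, which exists uniformly on $\mathcal H_M$ by Lemma 1. Then $\mathbb E\,\partial\hat y=M(\chi+o(1))$.

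The conditional mean of $\operatorname{tr}(\Omega_g\Theta_g)$ is $(M_g-n)\operatorname{tr}\Theta_g$. Its conditional variance is $(M_g-n)(\|\Theta_g\|_F^2+\operatorname{tr}\Theta_g^2)$. The rows of $\Gamma^g$ decay geometrically, and $Wx_j$ involves only stable coordinates. Hence $\Gamma^{g\top}\hat X_gW$ and the traces in the divergence have bounded second moments. In particular, $\mathbb E(\operatorname{tr}\Theta_g)^2$ and $\mathbb E|\operatorname{tr}\Theta_g^2|$ are $O(1)$.

By Lemma 1, $\Pi\,\mathbb E[\hat X_g^\top\hat X_g\mid H]\,\Pi^\top=k(S(\bar J)+o(1))$. Therefore $W\,\mathbb E[\hat X_g^\top\hat X_g\mid H]\,W=k(W+o(1))$, and
$$(\mathbb E\,\mathsf s^2)^{1/2}\le\sqrt{Mk(\chi+o(1))}+O(M).$$
Since $k/M\to\infty$, Cauchy–Schwarz in (15) gives $\mathbb E(\hat y-\tilde y)^2\ge(\chi-o(1))M/k$. By (4), the constants $\chi$ of the output coordinates sum to $c_\infty$. ∎

### D.4 Proof of Lemma 5(c)

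Work under $\pi$, and reveal $X=X_t$ and all observations up to time $t$. The rows of $H_g$ are then independent with laws $\mathcal N(\hat h,\Delta_g/M_g)$, where $\Delta_g=J_g-K^X_{g,t}$. Moreover, $\mathbb E[\hat H_g^\top\hat H_g\mid X]=K^X_{g,t}$.

Let $X'$ contain the next $\ell$ states. Put $\bar X'=\mathbb E[X'\mid x_t]$ and $\Xi=X'-\bar X'$. Given also $X'$, the next $\ell$ readings of a sensor in array $g$ have law
$$\mathcal N\big(X'\hat h,\ I+X'\Delta_gX'^\top/M_g\big).$$
Define a surrogate by replacing $X'$ with $\bar X'$ in this covariance only. By (13), the total conditional divergence for array $g$ is
$$O\big(\|\Xi\|_F^2\lambda_t+\|\Xi\|_F^4/M\big),\qquad\lambda_t=\|X'V_t^{-1}X'^\top\|,\quad V_t=M_gJ_g^{-1}+X_t^\top X_t.$$
Now $\log(1+\lambda_t)\le\log\det V_{t+\ell}-\log\det V_t$. Telescoping gives $\sum_{t\le\alpha\sqrt M}\mathbb E\log(1+\lambda_t)=O(\log M)$. Thus $\mathbb E\log(1+\lambda_t)\le M^{-1/4}$ for all but $o(\sqrt M)$ times. At these times the two experiments are at total variation distance $o(1)$.

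In the surrogate, the readings are those of the known sensors $\hat H_g$ with standard noise, plus additional Gaussian noise that is conditionally independent of the future states. Reveal that additional noise as well. Apply Lemma 7, then Jensen's inequality given $X$, and then Lemma 1. The loss under $\pi'$ at time $t+\ell$ is at least $\mathbb E\mathcal L(\mathbf K_t^X)-O(\varrho^\ell)-o(1)$. Subtracting the model-based loss, which is $\mathcal L(\mathbf J)+O(\varrho^\ell)+o(1)$, proves the claim. ∎
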